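# DECIDING WITHOUT THE SPAN CONDITION: EXACT REGRET FLOORS AND THE COST OF REACHING THEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the available queries do not span the differences between decisions, some regret survives any amount of sampling. We determine this floor exactly and study the cost of approaching it. The model has finitely many decisions with linear losses, Gaussian queries of known variance, and a parameter in a centered Euclidean ball of radius $S$. Minimax expected regret converges to $S\varrho$, where $\varrho$ is the radius of the smallest ball containing the unobservable components of the decisions. After $N$ adaptive queries, the excess over this floor is $\Theta(N^{-1/2})$ if an explicit tie condition holds and $O(1/N)$ otherwise. For almost every decision set, the excess is either $e^{-\Theta(N)}$ or exactly zero for all large $N$. For every centrally symmetric decision polytope, including every policy class with two actions per context, it is either $\Theta(N^{-1/2})$ or eventually zero. At fixed confidence, for every $\delta<1/2$ outside a finite set, we identify the exact tolerance threshold. As the tolerance decreases to it, the worst-case sample complexity either stays bounded or diverges as the inverse square of the distance.

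## 1 INTRODUCTION

Measurements rarely cover everything on which a decision depends. A trial recruits at some sites and the treatment is deployed at others. A rating panel omits part of the audience. A short-term metric stands in for a long-term outcome. The decision must still be made, and the experimenter must judge how much sampling it deserves.

We study this question in the linear model of Anonymous (2027). That paper develops its theory under the *span condition*, which requires every decision difference to be a combination of queries. When the condition fails, it proves that identification is impossible below a tolerance $\epsilon_0$. It leaves open which tolerances are attainable and how many samples they require.

We ask for the exact floor on regret and for the rate at which data approach it. One might expect an identification error plus a sampling error of order $N^{-1/2}$. For minimax expected regret this picture is wrong on almost every instance, and the sampling error can vanish altogether at a finite budget.

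Pure exploration in linear models has mainly treated observable comparisons, through characteristic times (Degenne & Koolen, 2019) and Gaussian widths (Katz-Samuels et al., 2020; Maiti et al., 2026). In partial monitoring, the span condition corresponds to global observability, whose failure forces linear regret (Kirschner et al., 2020). Rustichini (1999) and Lattimore (2022) study a weakened benchmark in its place.

The closest results concern treatment choice under partial identification. For **two** actions, Stoye (2012) found that sufficiently precise data already attain the infinite-data minimax regret. Yata (2021) and Montiel Olea et al. (2023) developed this for convex, centrally symmetric parameter sets, which are more general than our ball. With many actions, Stoye (2007) solves a missing-data problem without sampling noise, and Christensen et al. (2022) use an asymptotic criterion that averages over the identified parameter. To our knowledge, neither the exact finite-sample value nor the possible rates were known for general decision polytopes.

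Our approach starts from a convex program that trades estimated loss against diversification in the unobservable directions. Its regret bound shows that only one value of the observable parameter is critical. The geometry at that value determines whether sampling noise can be canceled.

**Contributions.** All results assume Gaussian noise of known variance and a centered parameter ball.

*(i) Exact floors.* Minimax expected regret converges to $S\varrho$ (Theorem 3.2). For $\delta<1/2$ outside a finite set, we give the exact tolerance threshold and bound the sample complexity on both sides by one modulus (Theorem 3.3).

*(ii) The cost of reaching the floor.* The excess expected regret is of order $N^{-1/2}$ exactly when there is a tie, and is $O(1/N)$ otherwise (Theorem 4.1). We classify its rate for every centrally symmetric polytope and for almost every decision set (Corollary 4.2). At the confidence levels above, we prove a bounded-or-inverse-square dichotomy (Theorem 4.3).

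*(iii) Explicit families.* For a contextual family, we locate the budget at which the floor is attained, up to a factor $\pi/2$ and rounding (Proposition 5.1). Three-decision examples realize the rates $e^{-\Theta(N)}$ and $\Theta(1/N)$ (Proposition 5.2).

## 2 SETTING

**Decisions and queries.** Let $\mathcal V\subset\mathbb R^d$ be a finite set of decisions, such as the aggregates of a contextual policy class, and let $\mathcal K=\operatorname{conv}\mathcal V$. The unknown parameter lies in $\Theta=\{\theta:\|\theta\|\le S\}$. The regret of $v\in\mathcal K$ is
$$r_\theta(v)=\max_{u\in\mathcal V}\langle\theta,v-u\rangle .$$
Query $j\in\{1,\dots,K\}$ returns $\langle a_j,\theta\rangle$ plus independent $N(0,\sigma^2)$ noise. Let $\mathcal Q=\operatorname{span}\{a_j\}$ have dimension $m\ge1$, let $\Pi$ be the orthogonal projection onto $\mathcal Q$, and let $P=I-\Pi$. Write $a=\max_j\|a_j\|$, and let $\lambda$ be the least eigenvalue of $\sum_ja_ja_j^\top$ on $\mathcal Q$. Any centered ellipsoid reduces to the ball by a linear change of coordinates.

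**Hidden components.** The data depend on $\theta$ only through $\mu=\Pi\theta$. Let $c$ and $\varrho$ be the center and radius of the smallest ball containing $P\mathcal V$. The span condition is equivalent to $\varrho=0$. **Throughout, we assume $\varrho>0$.** With $s(\mu)=\sqrt{S^2-\|\mu\|^2}$, the largest regret consistent with $\mu$ is
$$R_v(\mu)=\max_{u\in\mathcal V}\big[\langle\mu,v-u\rangle+s(\mu)\|P(v-u)\|\big].\tag{1}$$
Here and below, $\mu$ ranges over $\mathcal Q\cap\Theta$.

**Procedures.** A procedure selects queries adaptively, may randomize, and returns $\hat v\in\mathcal V$. With a budget of $N$ queries, the minimax expected regret and its *excess* are
$$\mathcal R_N=\inf\ \sup_{\theta\in\Theta}\mathbb E_\theta\, r_\theta(\hat v),\qquad \mathcal E_N=\mathcal R_N-S\varrho .$$
Regret is affine in $v$, so for this criterion any point of $\mathcal K$ can be returned by randomizing.

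At fixed confidence, a procedure stops at a time $\tau$. It is $(\epsilon,\delta)$-*correct* if $\Pr_\theta(\tau<\infty,\ r_\theta(\hat v)\le\epsilon)\ge1-\delta$ for all $\theta\in\Theta$. Let $N^\star(\epsilon,\delta)$ be the infimum of $\sup_\theta\mathbb E_\theta\tau$ over such procedures.

Constants in asymptotic notation may depend on the instance and on $\delta$.

## 3 EXACT FLOORS

### 3.1 The floor in expectation

For weights $w$ in the simplex over $\mathcal V$, write $\bar v_w=\sum_uw_uu$. Given $\nu\in\mathcal Q$, the *hedged decision* is $v(\nu)=\bar v_w$, where $w$ is the least-norm minimizer of
$$\langle\nu,\bar v_w\rangle-\frac S{2\varrho}\sum_uw_u\|P(u-\bar v_w)\|^2 .\tag{2}$$
This is a convex quadratic program. At $\nu=0$ it is the classical dual of the smallest enclosing ball problem (Elzinga & Hearn, 1972).

**Proposition 3.1 (Hedging inequality).** *For all $\theta\in\Theta$, $\nu\in\mathcal Q$ and $u\in\mathcal V$, with $\mu=\Pi\theta$,*
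$$\langle\theta,v(\nu)-u\rangle\le S\varrho-\frac{\varrho}{2S}\|\mu\|^2+\langle\mu-\nu,\,v(\nu)-u\rangle .\tag{3}$$

Taking $\nu=\mu$ shows that a learner who knows $\mu$ can guarantee regret $S\varrho$, with quadratic slack whenever $\mu\ne0$.

**Theorem 3.2 (Exact regret floor).** *Fix counts $N_j$ with sum at most $N$ such that $V=\sum_jN_ja_ja_j^\top$ has range $\mathcal Q$. With $Z$ standard Gaussian,*
$$S\varrho\le\mathcal R_N\le S\varrho+\sigma\,\mathbb E\max_{v\in\mathcal V}\langle (V^\dagger)^{1/2}Z,v\rangle .$$
*In particular, $\mathcal R_N\to S\varrho$.*

The tolerance in Anonymous (2027) is $\epsilon_0=\frac S2\operatorname{diam}(P\mathcal V)$. By Jung's theorem, $\epsilon_0\le S\varrho\le\sqrt2\,\epsilon_0$.

### 3.2 The floor at fixed confidence

The fixed-confidence threshold depends on $\delta$, because randomization can spread the failure probability over indistinguishable parameters. Define the *value* of a nonempty family $\mathcal B$ of subsets of $\mathcal V$ as $\min_\pi\max_{B\in\mathcal B}\pi(B)$, where $\pi$ ranges over distributions on $\mathcal V$. The set $\mathcal D$ of all such values is finite, contains $0$ and $1$, and has no element in $(0,1/|\mathcal V|)$. For $\delta\notin\mathcal D$, let $\delta^-<\delta<\delta^+$ be its neighbors in $\mathcal D$.

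Let $\Gamma(\mu,\eta)=\{\theta\in\Theta:\|\Pi\theta-\mu\|\le\eta\}$, and set
$$p_\epsilon(\mu,\eta)=\min_\pi\max_{\theta\in\Gamma(\mu,\eta)}\pi\{v:r_\theta(v)>\epsilon\},\qquad \psi_\delta(\eta)=\inf\{\epsilon\ge0:\ p_\epsilon(\mu,\eta)\le\delta\ \text{ for all }\mu\}.$$
The function $\psi_\delta$ is a modulus of continuity in the spirit of Donoho & Liu (1991). Put $\epsilon_\delta=\psi_\delta(0)$.

**Theorem 3.3 (Exact tolerance threshold).** *Let $\delta\in(0,1/2)\setminus\mathcal D$. An $(\epsilon,\delta)$-correct procedure exists for every $\epsilon>\epsilon_\delta$ and for no $\epsilon<\epsilon_\delta$. For $\epsilon\ge\epsilon_\delta$, let $\eta=\sup\{\eta':\psi_\delta(\eta')\le\epsilon\}$. If $\eta=\infty$, no query is needed. Otherwise,*
$$\frac{2\sigma^2\operatorname{kl}(\delta^+,\delta)}{a^2\eta^2}\le N^\star(\epsilon,\delta)\le K\left\lceil\frac{4\sigma^2\big(\sqrt m+\sqrt{2\log(1/(\delta-\delta^-))}\big)^2}{\lambda\eta^2}\right\rceil ,\tag{4}$$
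*where $\operatorname{kl}$ is binary relative entropy and both bounds are infinite at $\eta=0$. If $\delta<1/|\mathcal V|$, then*
$$\epsilon_\delta=\max_\mu\min_{v\in\mathcal V}R_v(\mu)\in[S\varrho,\,2\epsilon_0].$$

## 4 THE PRICE OF REACHING THE FLOOR

### 4.1 Ties decide the rate

The *contact decisions* and their *central mixtures* are
$$U=\{u\in\mathcal V:\|Pu-c\|=\varrho\},\qquad \mathcal C=\{v\in\operatorname{conv}U:Pv=c\}.$$
The center of a smallest enclosing ball lies in the convex hull of its contact points, so $\mathcal C$ is nonempty.

The instance has a *tie* if $\mathcal C$ contains more than one point. It is *balanced* if $c$ lies in the relative interior of $\operatorname{conv}(PU)$. Without a tie, write $\mathcal C=\{v_0\}$, let $G$ be the smallest face of $\mathcal K$ containing $v_0$, and set $R_G(\mu)=\min_{v\in G}R_v(\mu)$.

**Theorem 4.1 (Rates of convergence to the floor).**

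*(a) If there is a tie, then $\mathcal E_N=\Theta(N^{-1/2})$.*

*(b) If there is no tie, then $\mathcal E_N=O(1/N)$.*

*(c) If there is no tie and the instance is balanced, then $\mathcal E_N\le e^{-\Omega(N)}$. Moreover:*

- *if $R_G(\mu)<S\varrho$ for every $\mu\ne0$, in particular if $G=\mathcal K$, then $\mathcal E_N=0$ for all sufficiently large $N$;*
- *if $R_G(\mu)>S\varrho$ for some $\mu$, then $\mathcal E_N=e^{-\Theta(N)}$.*

*Round robin attains every upper bound. The lower bounds hold for all adaptive procedures.*

Two central mixtures hedge equally well and differ in an observable direction. Choosing between them is an ordinary testing problem and costs $N^{-1/2}$.

In case (c), a good decision is an affine function of $\mu$ near zero. An estimator with bounded values can match this function and its derivative at zero exactly, and the quadratic slack in (3) absorbs the remaining bias. An exponentially small cost remains when the learner must stay in the face $G$ at $\mu=0$ and leave it elsewhere.

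### 4.2 Symmetric and generic decision sets

**Corollary 4.2 (Two complete classifications).**

*(a) Let $\mathcal K$ be centrally symmetric. If $\operatorname{span}(U-U)\cap\mathcal Q\ne\{0\}$, then $\mathcal E_N=\Theta(N^{-1/2})$. Otherwise, $\mathcal E_N=0$ for all sufficiently large $N$.*

*(b) Fix a library with $\mathcal Q\neq\mathbb R^d$ and fix $k\ge2$. For Lebesgue-almost every set of $k$ decisions, either $\mathcal E_N=0$ for all sufficiently large $N$, or $\mathcal E_N=e^{-\Theta(N)}$.*

Part (a) covers every product policy class with two actions per context, since $\mathcal K$ is then a sum of segments. In that setting the usual statistical rate survives exactly when some nonzero combination of differences between contact decisions is fully observable.

### 4.3 Fixed confidence

**Theorem 4.3 (Bounded or inverse square).** *Let $\delta\in(0,1/2)\setminus\mathcal D$. If $\psi_\delta(\eta)=\epsilon_\delta$ for some $\eta>0$, then $N^\star(\epsilon_\delta,\delta)<\infty$. Otherwise,*
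$$N^\star(\epsilon,\delta)=\Theta\big((\epsilon-\epsilon_\delta)^{-2}\big)\qquad\text{as }\epsilon\downarrow\epsilon_\delta .$$

The two criteria already differ for $\mathcal V=\{0,g\}$ with $\Pi g\ne0$ and $Pg\neq0$. Expected regret reaches its floor $S\|Pg\|/2$ at a finite budget. For $\delta<1/2$, the threshold is $\epsilon_\delta=S\|Pg\|$. For small $\eta$, the pair $\pm(\eta\,\Pi g/\|\Pi g\|+\sqrt{S^2-\eta^2}\,Pg/\|Pg\|)$ gives $\psi_\delta(\eta)>\epsilon_\delta$, so the inverse-square law applies.

## 5 EXPLICIT FAMILIES

**Contexts with hidden bias.** Take $n$ equally weighted contexts and $\theta=(\mu,z)\in\mathbb R^{2n}$. In context $i$, action $0$ has loss zero and action $1$ has loss $\mu_i+b_iz_i$. The vector $b\ge0$ is known and nonzero. Query $i$ observes $\mu_i$. Put $\beta_i=Sb_i^2/\|b\|$.

**Proposition 5.1 (The budget that attains the floor).** *The floor is $S\|b\|/(2n)$. If some $b_i=0$, then $\mathcal E_N=\Theta(N^{-1/2})$. Otherwise, the least budget $N_0$ at which some procedure attains the floor satisfies*
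$$\sum_i\frac{\sigma^2}{\beta_i^2}\le N_0\le\sum_i\left\lceil\frac{\pi\sigma^2}{2\beta_i^2}\right\rceil .$$

The upper bound runs the noise-adding rule of Stoye (2012) in each context. The least biased contexts receive the most samples.

**Proposition 5.2 (The intermediate rates occur).** *Let $S=\sigma=1$, with the single query $e_1$.*

*(a) For $\mathcal V=\{(0,1),(0,-1),(2,0)\}$, we have $\mathcal E_N=e^{-\Theta(N)}$.*

*(b) For $\mathcal V=\{(0,1,0),(0,-1,0),(-1,0,1)\}$, there is no tie and $\mathcal E_N=\Theta(1/N)$.*

Thus Theorem 4.1(b) is sharp, and balance cannot be dropped from Theorem 4.1(c).

## 6 CONCLUSION

In the Gaussian model with a centered parameter ball, failure of the span condition leaves an expected regret of exactly $S\varrho$. The decisions touching one enclosing ball determine whether this floor is approached at the usual statistical rate. For almost every decision set, convergence is exponential or ends at a finite budget.

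The classification is not complete for all polytopes. For unbalanced instances without a tie, we prove only the general bound $O(1/N)$. For balanced instances without a tie in which $R_G\le S\varrho$ with equality at some $\mu\ne0$, we do not decide whether the exponentially small excess vanishes. The confidence levels in $\mathcal D$ and non-ellipsoidal parameter sets also remain open.

## A PROOFS

### A.1 Setting and auxiliary results

Replacing $(\theta,v,a_j)$ by $(\theta/S,\,Sv,\,Sa_j/\sigma)$ lets us take $S=\sigma=1$ in Sections A.1–A.6. Write $x_v=\Pi v$, $y_v=Pv-c$, and $D=\operatorname{diam}\mathcal K$. Positive constants $C,c_1$ depend only on the instance (and on $\delta$ in Section A.6) and may change between lines.

The function $R_v(\mu)$ is convex and $1$-Lipschitz in $v$, and jointly continuous in $(v,\mu)$. If a procedure has mean output $\Phi(\mu)=\mathbb E_\mu\hat v$, its worst-case expected regret is $\sup_\mu R_{\Phi(\mu)}(\mu)$. Write $X(\mu)=x_{\Phi(\mu)}$ and $Y(\mu)=y_{\Phi(\mu)}$.

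We use the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). For every event $E$ determined at an almost surely finite stopping time $\tau$,
$$\operatorname{kl}\big(\Pr\nolimits_\mu(E),\Pr\nolimits_{\mu'}(E)\big)\le\tfrac12a^2\|\mu-\mu'\|^2\,\mathbb E_\mu\tau .\tag{5}$$

**Lemma A.1.** *Suppose a procedure with budget $N$ has worst-case expected regret at most $\varrho+\zeta$. Then $\zeta\ge0$, and for all $v^\circ\in\mathcal C$ and all $\mu,\mu'$,*
$$\|Y(0)\|^2\le(\varrho+\zeta)^2-\varrho^2,\tag{6}$$
$$\langle\mu,X(\mu)-x_{v^\circ}\rangle\le\zeta+\varrho\|\mu\|^2,\tag{7}$$
$$\|X(\mu)-X(\mu')\|\le\tfrac12Da\sqrt N\,\|\mu-\mu'\|.\tag{8}$$

*Proof.* Write $v^\circ=\sum_{u\in U}w_uu$, so that $\sum_uw_uy_u=0$. For any $v\in\mathcal K$,
$$R_v(0)^2\ge\sum_uw_u\|y_v-y_u\|^2=\varrho^2+\|y_v\|^2 .$$
This gives $\zeta\ge0$ and (6).

For $u\in U$, Cauchy–Schwarz gives $\|y_u-y_v\|\ge\varrho-\langle y_v,y_u\rangle/\varrho$. Averaging the terms of (1) with weights $w$ yields
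$$R_v(\mu)\ge\langle\mu,x_v-x_{v^\circ}\rangle+\varrho\,s(\mu).$$
Since $s(\mu)\ge1-\|\mu\|^2$, (7) follows.

By (5) and Pinsker's inequality, the two output laws are within total variation $\frac12a\sqrt N\|\mu-\mu'\|$. This gives (8). □

### A.2 Proofs for Section 3.1

**Proposition 3.1.** Let $w$ minimize (2), put $v=\bar v_w$, and let $M=\sum_uw_u\|y_u\|^2\le\varrho^2$. The objective equals $\langle\nu,x_v\rangle-(M-\|y_v\|^2)/(2\varrho)$. Its derivative toward any $u\in\mathcal V$ is nonnegative, so
$$\langle\nu,x_v-x_u\rangle\le\frac{M-\|y_u\|^2}{2\varrho}+\frac{\langle y_v,y_u-y_v\rangle}{\varrho}=\frac{M-\|y_v\|^2-\|y_u-y_v\|^2}{2\varrho}.$$
For $z=P\theta$,
$$\langle z,y_v-y_u\rangle\le\frac{\|y_u-y_v\|^2}{2\varrho}+\frac\varrho2\|z\|^2 .$$
Add the two inequalities, and use $M\le\varrho^2$ and $\|z\|^2\le1-\|\mu\|^2$. Adding $\langle\mu-\nu,v-u\rangle$ to both sides gives (3). □

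**Theorem 3.2.** Lemma A.1 gives the lower bound. For the upper bound, return $v(\hat\mu)$, where $\hat\mu\sim N(\mu,V^\dagger)$ is the least-squares estimate. Apply (3) with $u$ optimal at $\theta$. The term $\langle\mu-\hat\mu,u\rangle$ has mean zero, and $\langle\mu-\hat\mu,v(\hat\mu)\rangle\le\max_{v\in\mathcal V}\langle\mu-\hat\mu,v\rangle$. Under round robin, the expectation of this maximum is $O(N^{-1/2})$. □

### A.3 Proof of Theorem 4.1(a) and (b)

**Part (a).** Theorem 3.2 gives the upper bound. Take distinct $v^+,v^-\in\mathcal C$. Their difference $g=v^+-v^-$ lies in $\mathcal Q$. Let $\mu=tg/\|g\|$ with $0<t\le1$. Apply (7) to $(\mu,v^-)$ and to $(-\mu,v^+)$, add, and use (8):
$$2\zeta\ge t\|g\|+\langle\mu,X(\mu)-X(-\mu)\rangle-2\varrho t^2\ge t\|g\|-t^2(Da\sqrt N+2\varrho).$$
For large $N$ the maximizing $t$ is at most one, and so
$$\mathcal E_N\ge\frac{\|g\|^2}{8(Da\sqrt N+2\varrho)} .$$

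**Part (b).** We first show that the hedged decision satisfies
$$\|x_{v(\nu)}-x_{v_0}\|\le C\|\nu\|\qquad\text{for all }\nu\in\mathcal Q.\tag{9}$$
For weights $w$, write $x(w)$ and $y(w)$ for the components of $\bar v_w$, and let
$$\alpha(w)=\sum_uw_u\frac{\varrho^2-\|y_u\|^2}{2\varrho}\ge0,\qquad h(w)=\alpha(w)+\|y(w)\| .$$
Up to an additive constant, (2) equals $\langle\nu,x(w)\rangle+\alpha(w)+\|y(w)\|^2/(2\varrho)$.

The set $\Lambda=\{w:h(w)=0\}$ is a nonempty polytope. Since there is no tie, $x(w)=x_{v_0}$ on $\Lambda$. Hoffman's (1952) bound states that the distance to the solution set of a feasible linear system is at most a constant times the residual. Hence, on the simplex,
$$\|x(w)-x_{v_0}\|\le Ch(w).$$
Now compare a minimizer $w$ with a point of $\Lambda$. Since $\alpha$ is bounded,
$$c_1h(w)^2\le\alpha(w)+\frac{\|y(w)\|^2}{2\varrho}\le\|\nu\|\,\|x(w)-x_{v_0}\|\le C\|\nu\|h(w).$$
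Thus $h(w)\le C\|\nu\|$, which proves (9).

Use round robin and return $v(\hat\mu)$. Because $\hat\mu$ is unbiased, the last term of (3) has expectation
$$\mathbb E\langle\mu-\hat\mu,\,x_{v(\hat\mu)}-x_{v_0}\rangle\le C\,\mathbb E\big[\|\hat\mu-\mu\|\,\|\hat\mu\|\big]\le C\Big(\frac{\|\mu\|}{\sqrt N}+\frac1N\Big).$$
Adding $-\varrho\|\mu\|^2/2$ and maximizing over $\mu$ gives $O(1/N)$. □

### A.4 Proof of Theorem 4.1(c)

*Step 1: an affine decision near zero.* Projections map relative interiors onto relative interiors. Balance therefore implies that $\mathcal C$ meets the relative interior of $\operatorname{conv}U$. Consequently, in any balanced instance,
$$\text{there is a tie}\iff\operatorname{span}(U-U)\cap\mathcal Q\ne\{0\}.\tag{10}$$
Without a tie, $v_0$ lies in that relative interior, so $\operatorname{conv}U\subseteq G$. Moreover, $P$ is injective on the affine hull of $U$. Let $W=\operatorname{span}\{y_u:u\in U\}$. There is then a linear map $A:W\to\mathcal Q$ such that
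$$x_u=x_{v_0}+Ay_u\qquad(u\in U).$$
For $\mu\in\mathcal Q$, put $y=-\varrho A^\top\mu\in W$. Let $\ell(\mu)$ be the point with components $x_{v_0}+Ay$ and $y$. The map $\ell$ is affine, takes values in the affine hull of $U$, and satisfies $\ell(0)=v_0$. For $u\in U$,
$$\langle\mu,\ell(\mu)-u\rangle=\frac{\langle y,y_u-y\rangle}\varrho=\frac{\varrho^2-\|y\|^2-\|y_u-y\|^2}{2\varrho}.$$
Also, $s(\mu)\|y_u-y\|\le\|y_u-y\|^2/(2\varrho)+\varrho s(\mu)^2/2$. So the term of $u$ in (1) is at most $\varrho-\varrho\|\mu\|^2/2$. For $u\notin U$, the term equals $\|y_u\|<\varrho$ at $\mu=0$.

By continuity, there is $b\in(0,1)$ such that, for $\|\mu\|\le b$,
$$\ell(\mu)\in\operatorname{relint}G\qquad\text{and}\qquad R_{\ell(\mu)}(\mu)\le\varrho-\tfrac\varrho2\|\mu\|^2 .\tag{11}$$

*Step 2: an exponentially small excess.* Let $F$ be a face containing $G$ such that $\min_{v\in F}R_v(\mu)<\varrho$ for all $\mu\neq0$. Proposition 3.1 shows that $F=\mathcal K$ always qualifies.

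Let $\bar\nu$ be the projection of $\nu\in\mathcal Q$ onto the unit ball. Define $f(\nu)=\ell(\nu)$ for $\|\nu\|\le b$. Otherwise, let $f(\nu)$ be the least-norm minimizer of $R_v(\bar\nu)$ over $F$. Run $\lfloor N/K\rfloor$ round-robin cycles and return $f(\hat\mu)$. The estimate $\hat\mu$ is Gaussian with mean $\mu$ and a fixed nonsingular covariance on $\mathcal Q$ divided by $\lfloor N/K\rfloor$.

By compactness and (11), there is $\gamma>0$ with $R_{f(\nu)}(\bar\nu)\le\varrho-\gamma$ whenever $\|\nu\|\ge b/4$. Convexity in $v$ and uniform continuity in $\mu$ then give
$$R_{\Phi(\mu)}(\mu)\le\mathbb E_\mu R_{f(\hat\mu)}(\mu)\le\varrho-\gamma+o(1)\quad\text{uniformly on }b/2\le\|\mu\|\le1.\tag{12}$$

Since $\ell$ is affine and $\hat\mu$ is unbiased, $\Phi=\ell+\beta$, where
$$\beta(\mu)=\mathbb E_\mu\big[(f-\ell)(\hat\mu)\,\mathbf 1\{\|\hat\mu\|>b\}\big].$$
For $\|\mu\|\le b/2$, the integrand is supported where $\|\hat\mu-\mu\|\ge b/2$, and it grows at most linearly. Differentiating the Gaussian density in $\mu$ introduces only polynomial factors in $N$ and $\hat\mu-\mu$. Hence $\beta$ and its first two derivatives are bounded by $Ce^{-c_1N}$ on this ball. With (11) and (12), this proves $\mathcal E_N\le Ce^{-c_1N}$.

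*Step 3: canceling the bias.* Suppose $R_G(\mu)<\varrho$ for all $\mu\ne0$, and take $F=G$. Then $\beta$ takes values in $\operatorname{span}(G-G)$. Define
$$m_0(\mu)=\Pr\nolimits_\mu(\|\hat\mu\|\le b),\qquad m_1(\mu)=\mathbb E_\mu\big[\hat\mu\,\mathbf 1\{\|\hat\mu\|\le b\}\big].$$
The function $m_0$ is even and $m_1$ is odd. As in Step 2, $m_0-1$ and $m_1-\mu$ are exponentially small on $\|\mu\|\le b/2$, together with two derivatives. Writing primes for Jacobians, set
$$p=\frac{\beta(0)}{m_0(0)},\qquad L=\beta'(0)\,m_1'(0)^{-1},\qquad \tilde f(\nu)=f(\nu)-(p+L\nu)\mathbf 1\{\|\nu\|\le b\}.$$

The correction is exponentially small and lies in $\operatorname{span}(G-G)$. It is applied only where $f=\ell$ takes values in a compact subset of $\operatorname{relint}G$. Thus $\tilde f$ takes values in $G$ for large $N$, and $\tilde f(\hat\mu)$ is a valid output.

Its mean is $\ell+\tilde\beta$, where $\tilde\beta=\beta-pm_0-Lm_1$. By parity and the choice of $p$ and $L$, both $\tilde\beta(0)$ and $\tilde\beta'(0)$ vanish. Taylor's theorem gives
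$$\|\tilde\beta(\mu)\|\le Ce^{-c_1N}\|\mu\|^2\qquad(\|\mu\|\le b/2).$$
By (11), the regret on this ball is at most $\varrho-(\varrho/2-Ce^{-c_1N})\|\mu\|^2$, which is at most $\varrho$ for large $N$. The correction changes (12) by $o(1)$. Hence $\mathcal E_N=0$ for large $N$.

*Step 4: an exponential lower bound.* Suppose $R_G(\mu_1)=\varrho+2\gamma$ with $\gamma>0$. Then $G\ne\mathcal K$. Consider a procedure with worst-case regret at most $\varrho+\zeta$, where $0<\zeta\le\min\{1,\gamma\}$.

Apply (7) with $\mu$ of length $\sqrt\zeta$ in the direction of $X(0)-x_{v_0}$, and use (8). This gives $\|X(0)-x_{v_0}\|\le C\sqrt{N\zeta}$. Together with (6),
$$\|\Phi(0)-v_0\|\le C\sqrt{N\zeta}.$$
Choose an affine function that is nonnegative on $\mathcal K$ and vanishes there exactly on $G$. It is bounded away from zero on the finite set $\mathcal V\setminus G$. Evaluating it at $\Phi(0)$ gives
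$$\Pr\nolimits_0(\hat v\notin G)\le C\sqrt{N\zeta}.$$
On the other hand, $\Phi(\mu_1)$ is within distance $D\Pr_{\mu_1}(\hat v\notin G)$ of $G$. Since $R_{\Phi(\mu_1)}(\mu_1)\le\varrho+\gamma$, this probability is at least $\gamma/D$.

Now use (5) and $\operatorname{kl}(p,q)\ge p\log(1/q)-\log2$. They give $\Pr_0(\hat v\notin G)\ge e^{-CN}$. Therefore $\zeta\ge e^{-CN}$, after enlarging $C$. □

### A.5 Proof of Corollary 4.2

**Part (a).** Let $o$ be the center of symmetry of $\mathcal K$. The smallest enclosing ball is unique, so $Po=c$.

By strict convexity of that ball, any point of $\mathcal K$ projecting to its boundary is a mixture of contact decisions. Hence $\operatorname{conv}U$ is symmetric about $o$. It follows that $o\in\operatorname{relint}\operatorname{conv}U$, and the instance is balanced. Without a tie, $v_0=o$ and $G=\mathcal K$. Apply (10) and Theorem 4.1.

**Part (b).** Almost surely $\varrho>0$. By Carathéodory's theorem, $c$ lies in the relative interior of the convex hull of an affinely independent subset of $PU$. That subset alone determines the enclosing sphere, because its center is the unique equidistant point in their affine hull.

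For each of the finitely many subsets, the event that another decision projects onto the resulting sphere is null. So for almost every instance, the projections of the contact decisions are affinely independent and surround $c$. Such an instance is balanced and has no tie.

It remains to exclude the boundary case in which $R_G\le\varrho$ with equality at some $\mu_1\ne0$. Multiply every observable component $x_v$ by $t>0$. This preserves $\varrho$ and the decisions forming $U$ and $G$. In the scaled instance, $R_G(\mu)=\omega(t\mu,s(\mu))$, where
$$\omega(\nu,s)=\min_{v\in G}\max_u\big[\langle\nu,x_v-x_u\rangle+s\|y_v-y_u\|\big]$$
is positively homogeneous.

Suppose the boundary case holds at $t_0$, and let $t>t_0$. The point $(t_0\mu_1,s(\mu_1))$ lies strictly inside the ellipsoid $\|\nu\|^2/t^2+s^2\le1$. Scaling it to the boundary gives a value of $\omega$ above $\varrho$. So each ray contains at most one boundary instance. These instances form a semialgebraic set, which is null by Fubini's theorem in polar coordinates. Theorem 4.1(c) completes the proof. □

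### A.6 Proofs of Theorems 3.3 and 4.3

**A finite representation.** A *configuration* $\chi$ consists of a family $\mathcal B$ of nonempty subsets of $\mathcal V$ with value above $\delta$, together with a decision $u_B$ for each $B\in\mathcal B$. There are finitely many configurations. Define
$$\psi_\chi(\eta)=\max_{\mu,\ \theta_B\in\Gamma(\mu,\eta)}\ \min_{B\in\mathcal B,\ v\in B}\langle\theta_B,v-u_B\rangle .$$
The constraints are jointly convex in $(\eta,\mu,(\theta_B)_B)$ and the objective is concave. So $\psi_\chi$ is concave and nondecreasing. For $\epsilon\ge0$,
$$p_\epsilon(\mu,\eta)>\delta\ \text{ for some }\mu\iff\max_\chi\psi_\chi(\eta)>\epsilon .\tag{13}$$
For the forward implication, take $\mathcal B$ to be the distinct nonempty sets $\{v:r_\theta(v)>\epsilon\}$ with $\theta\in\Gamma(\mu,\eta)$. For each set, choose one such $\theta$ and its optimal decision. For the converse, each $B$ is contained in $\{v:r_{\theta_B}(v)>\epsilon\}$.

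Therefore $\psi_\delta=\max\{0,\max_\chi\psi_\chi\}$, and the infimum defining $\psi_\delta$ is attained.

We also have $\epsilon_\delta\ge\epsilon_0>0$, by the two-point argument of Anonymous (2027, Proposition 3.2). Let $z$ be the unit vector along a longest difference in $P\mathcal V$. Then $r_z(v)+r_{-z}(v)\ge2\epsilon_0$ for all $v$, so $p_\epsilon(0,0)\ge1/2$ whenever $\epsilon<\epsilon_0$.

**Lemma A.2.** *There are $C,\eta_0>0$ such that, if $\eta\le\eta_0$ and $\psi_\chi(\eta)\ge\epsilon_\delta$, then $\psi_\chi(\eta)\le\psi_\chi(0)+C\eta$. In particular, $\psi_\delta(\eta)\le\epsilon_\delta+C\eta$ for $\eta\le\eta_0$.*

*Proof.* Take a maximizer $(\mu,(\theta_B)_B)$, and let $v$ be optimal at the parameter $\mu$. A family with positive value covers $\mathcal V$, so $v$ belongs to some $B$. For this $B$,
$$\langle\theta_B,v-u_B\rangle\ge\epsilon_\delta\qquad\text{and}\qquad\langle\mu,v-u_B\rangle\le0 .$$
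Hence $\|\theta_B-\mu\|\ge\epsilon_\delta/D$, and $\|P\theta_B\|\ge\epsilon_\delta/D-\eta$. Since $s(\mu)^2\ge\|P\theta_B\|^2-2\eta$, we obtain $s(\mu)\ge\epsilon_\delta/(2D)$ for all sufficiently small $\eta$.

Move every $\theta_B$ into $\Gamma(\mu,0)$ by replacing its observable part with $\mu$ and shrinking its hidden part to length at most $s(\mu)$. Each point moves by at most $\eta+2\eta/s(\mu)$. The objective changes by at most $D$ times this distance. □

**Theorem 3.3: lower bounds.** If $\epsilon<\epsilon_\delta$, some $\mu$ has $p_\epsilon(\mu,0)>\delta$. All parameters in $\Gamma(\mu,0)$ induce the same output law, where we assign a fixed output to runs that never stop. One of these parameters therefore has failure probability above $\delta$.

Now let $\epsilon\ge\epsilon_\delta$ and $\eta'>\eta$. Some $\mu$ has $p_\epsilon(\mu,\eta')>\delta$. This quantity belongs to $\mathcal D$, so it is at least $\delta^+$.

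Consider a correct procedure with finite worst-case expected stopping time, and its output law at the parameter $\mu$. For some $\theta\in\Gamma(\mu,\eta')$, the event $\{r_\theta(\hat v)>\epsilon\}$ has probability at least $\delta^+$ under $\mu$. It has probability at most $\delta$ under $\theta$. Apply (5) and let $\eta'\downarrow\eta$ to obtain the lower bound in (4).

**Theorem 3.3: upper bounds.** If $\eta=\infty$, an optimal $\pi$ for $\Gamma(0,2)=\Theta$ is correct without sampling.

Suppose $0<\eta<\infty$. Run the number of round-robin cycles given by the ceiling in (4), and project the least-squares estimate onto the unit ball to obtain $\bar\mu$. Gaussian concentration gives $\|\bar\mu-\mu\|\le\eta/2$ except with probability $\delta-\delta^-$.

Draw the output from an optimal $\pi$ for $\Gamma(\bar\mu,\eta/2)$. The value of that game is at most $\delta$ and belongs to $\mathcal D$, so it is at most $\delta^-$. The total failure probability is therefore at most $\delta$. Lemma A.2 ensures that $\eta>0$ whenever $\epsilon>\epsilon_\delta$.

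Finally, let $\delta<1/|\mathcal V|$. Then $p_\epsilon(\mu,0)\le\delta$ exactly when some $v\in\mathcal V$ has $R_v(\mu)\le\epsilon$. This gives the formula for $\epsilon_\delta$. Taking $\mu=0$ shows $\epsilon_\delta\ge\varrho$. Choosing $v$ optimal at the parameter $\mu$ shows $\epsilon_\delta\le\operatorname{diam}(P\mathcal V)=2\epsilon_0$. □

**Theorem 4.3.** The first case follows from Theorem 3.3. Otherwise, since there are finitely many configurations, one of them satisfies $\psi_\chi(\eta_k)>\epsilon_\delta$ along a sequence $\eta_k\downarrow0$. Lemma A.2 gives $\psi_\chi(0)=\epsilon_\delta$. Concavity then gives $\psi_\chi(\eta)\ge\epsilon_\delta+c_1\eta$ on $[0,\eta_1]$.

Together with Lemma A.2, this shows that $\psi_\delta(\eta)-\epsilon_\delta=\Theta(\eta)$ near zero. The quantity $\eta$ in (4) is thus $\Theta(\epsilon-\epsilon_\delta)$, and the claim follows. □

### A.7 Proofs for Section 5

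**Proposition 5.1.** The hidden components of the policies are the vertices of a box with half-diagonal $\|b\|/(2n)$. Every policy is a contact decision, and the floor equals $\sum_i\beta_i/(2n)$. The space $\operatorname{span}(U-U)$ is spanned by the vectors $(e_i,b_ie_i)$. It meets $\mathcal Q$ nontrivially exactly when some $b_i=0$, and Corollary 4.2(a) covers that case. Assume now that all $b_i>0$. Let $p_i(\mu)$ be the probability of action $1$ in context $i$.

*Upper bound.* Query context $i$ exactly $\lceil\pi\sigma^2/(2\beta_i^2)\rceil$ times. Add independent Gaussian noise to its sample mean so that the total variance is $2\beta_i^2/\pi$. Choose action $1$ when the result is negative.

With $t=\mu_i/\beta_i$, put $k=2p_i=\operatorname{erfc}(\sqrt\pi\,t/2)$. We claim that
$$2kt+k^2\le1.\tag{14}$$
The function $k$ is log-concave, with $k(0)=1$ and $k'(0)=-1$. For $t\ge0$ this gives $k\le e^{-t}$, and (14) follows from $2t\le e^t-e^{-t}$. For $t<0$, concavity of $k$ on the negative axis gives $t\le1-k$, so $2kt+k^2\le2k-k^2\le1$.

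Let $\alpha=\|b\|/(4S)$. Maximizing over $z_i$ and applying (14),
$$p_i(\mu_i+b_iz_i)-\alpha z_i^2\le p_i\mu_i+p_i^2\beta_i\le\beta_i/4 .$$
By symmetry, the same bound holds for $-(1-p_i)(\mu_i+b_iz_i)-\alpha z_i^2$. The expected regret in context $i$ is therefore at most $\beta_i/4+\alpha z_i^2$. Since $\alpha\|z\|^2\le\alpha S^2=\sum_i\beta_i/4$, averaging over contexts gives the floor.

*Lower bound.* Suppose a procedure with finite budget attains the floor. For $u\in\{0,1\}^n$, take $z_i=(1-2u_i)b_is(\mu)/\|b\|$. Comparison with policy $u$ gives
$$F_u(\mu):=\sum_i(p_i(\mu)-u_i)\Big(\mu_i+(1-2u_i)\beta_i\frac{s(\mu)}S\Big)\le\frac12\sum_i\beta_i .$$
The average of $F_u(0)$ over $u$ equals the right-hand side. So every $F_u$ is maximized at zero, and $p_i(0)=1/2$ for all $i$.

The functions $p_i$ are smooth because the budget is finite. Hence
$$0=\partial_jF_u(0)=\tfrac12-u_j+\sum_i(1-2u_i)\beta_i\,\partial_jp_i(0).$$
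Multiplying by $1-2u_j$ and averaging over $u$ gives $\partial_jp_j(0)=-1/(2\beta_j)$.

This derivative is the covariance between the chosen action in context $j$ and the score for $\mu_j$. The score has variance $\mathbb E_0N_j/\sigma^2$, where $N_j$ counts queries to context $j$. Cauchy–Schwarz gives $\mathbb E_0N_j\ge\sigma^2/\beta_j^2$. Sum over $j$. □

**Proposition 5.2(a).** Here $\varrho=1$, and $U$ consists of the first two decisions. The instance is balanced and has no tie, and $G=\operatorname{conv}U$. Since $R_G(-1)=2>1$, Theorem 4.1(c) applies. □

**Proposition 5.2(b).** Here $\varrho=1$ and $\mathcal C=\{0\}$, so Theorem 4.1(b) gives the upper bound.

Consider a procedure with excess at most $\zeta$, and let $p(\mu)$ be the probability that it returns the third decision. For $0\le\mu\le1/2$, formula (1) gives
$$(1-p)(\mu+s(\mu))\le1+\zeta,\qquad -\mu p+s(\mu)\sqrt{1+p^2}\le1+\zeta .$$
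Since $\mu+s(\mu)\ge1+\mu/2$, the first inequality implies $p\ge(\mu/2-\zeta)/(1+\mu/2)$. Since $s(\mu)\ge1-\mu^2$ and $\sqrt{1+p^2}\ge1+p^2/3$, the second implies $(p-4\mu)(p+\mu)\le3\zeta$. Hence $p\le4\mu+\sqrt{3\zeta}$.

Put $t=N^{-1/2}$ with $N\ge16$. If $\zeta>t^2$, the lower bound already holds. Otherwise,
$$p(0)\le\sqrt{3\zeta},\qquad p(t)\ge t/5,\qquad p(2t)\le10t .$$
We may assume that all $N$ observations are taken. The likelihood ratio $L_t$ of $\mu=t$ against $\mu=0$ satisfies $L_t^2=\exp(Nt^2)L_{2t}$. Cauchy–Schwarz therefore gives $p(t)^2\le\exp(1)\,p(0)\,p(2t)$. Substituting the three bounds yields $\zeta\ge c_1t^2=c_1/N$. □
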